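# Sharp Window Thresholds for Learning in Prophet Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the prophet inequality with non-identical distributions in which rewards are an unknown linear function of observed features. Kim and Perchet (2026) attained the ratio $1/2$ with a window of access to past items, and raised the question of how long this window must be. We answer it with matching bounds. For horizon $n$, growing dimension $d$ and feature condition number $\kappa$, the noiseless problem has a sharp threshold at window size $\kappa\ln\min\{\sqrt d,\ln n\}$. Noise of relative size $\sigma$ costs a further window of order $\kappa\sigma^2\min\{d,\ln n\}$. Below the threshold no policy beats $1/3$. For small noise we also find the optimal ratio for shorter windows. It is a staircase with values $1/3,1/4,1/5,\dots$ and explicit jump points. With offline samples in place of a window, the optimal ratio jumps from $0$ to $1/3$ to $1/2$.

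## 1 Introduction

In the prophet inequality, a gambler sees independent nonnegative rewards one at a time and may keep one of them. A gambler who knows the distributions can secure half of the expected maximum, and no more in general (Krengel and Sucheston, 1978; Samuel-Cahn, 1984).

Kim and Perchet (2026) introduced a version in which the rewards must be learned during the run. Item $i$ has a visible feature $x_i\in\mathbb R^d$ and reward $x_i^\top\theta$, where $\theta$ is unknown and rewards are observed with noise. With non-identical distributions, the best item may arrive before anything has been learned. They therefore let the gambler accept any of the last $w$ items, and ask which $w$ is needed for the ratio $1/2$.

Their Theorem 5.4 gives a sufficient window, which is $\omega(\kappa\log n)$ even without noise. Their impossibility examples for this setting have singular feature covariances, so they fall outside the hypotheses of that theorem. This leaves open whether any window is needed under those hypotheses, and what shorter windows can achieve.

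**Learning against a deadline.** Before an item expires, the gambler must estimate the largest of many future rewards. We show that the largest of $N$ linear functionals can be estimated after about $\kappa\ln\min\{\sqrt d,\ln N\}$ exact observations, and in the worst case no sooner. This is at most half of the $\kappa\ln d$ observations that may be needed to identify $\theta$. Two values of $N$ matter: the number of items that arrive while learning is in progress, and the full horizon. They give two time scales,

$$
T_1=\kappa\ln\min\{\sqrt d,\ln\kappa\},\qquad T_2=\kappa\ln\min\{\sqrt d,\ln n\}.
$$

**Summary of Contributions.**

- **The window needed for $1/2$.** Without noise, a window of $(1+o(1))T_2$ is necessary and sufficient. We also determine the order of the additional window that noise requires (Theorems 4.1 and 4.2).
- **Exact ratios for shorter windows.** For small noise and away from the jump points, the optimal ratio is (Theorem 5.1)
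$$
\frac{1}{1+\min\{\lceil T_2/w\rceil,\ \lceil T_1/w\rceil+1\}}+o(1).
$$
- **Offline samples.** Without a window, the optimal ratio is $0$ below $T_1$ offline samples, $1/3$ between $T_1$ and $T_2$, and $1/2$ above $T_2$ (Theorem 5.2).

## 2 Related Work

**Prophet Inequalities with Access to Past Items.** For known distributions, windows and related forms of recall were studied by Boshuizen (1989), Marshall et al. (2020) and Benomar et al. (2024). Marshall et al. observe that for non-identical distributions the optimal ratio is $1/2$ for every $w<n$. The dependence on $w$ found here is thus caused by learning.

**Prophet Inequalities with Learning.** For an unknown i.i.d. distribution the optimal ratio is $1/e$ (Correa et al., 2019). One sample from each of $n$ non-identical distributions gives $1/2$ (Rubinstein et al., 2020). Recent work treats one-parameter i.i.d. families (Kim et al., 2026) and finite mixtures of i.i.d. sequences (Fischer and Schewior, 2026).

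The closest work is Kim and Perchet (2026), whose model we adopt. Their Proposition 5.2 uses a geometric ladder of rewards that ends at an unknown rung. We also use a ladder. The new difficulty is to conceal its height while every stage reveals information about every direction of $\theta$.

**Techniques.** Our acceptance rule is the rank-one contention resolution scheme of Alaei (2014). Lemma A.2 adapts the analysis of the randomized Kaczmarz method (Strohmer and Vershynin, 2009). The estimator splits the sample so that two errors multiply, as in debiased estimation (Chernozhukov et al., 2018), and its analysis uses an exponential moment argument of the kind in Catoni (2012). Lemma A.4 is a soft-covering argument in the sense of Wyner (1975).

## 3 Problem Statement

Features $x_i\sim\mathcal D_{x,i}$, $i\in[n]$, are independent vectors in $\mathbb R^d$. The gambler knows their distributions. The rewards $X_i=x_i^\top\theta$ are almost surely nonnegative, and $\theta$ is unknown. Stage $i$ reveals $x_i$ and $y_i=X_i+\eta_i$. The $\eta_i$ are i.i.d., centered, $\sigma$-sub-Gaussian and independent of the features.

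After stage $i$, the gambler may accept an index in $(i-w,i]$ and stop. We write $\tau$ for the accepted index, and set $X_\tau=0$ if there is none. The benchmark is $\mathrm{OPT}=\mathbb E\max_iX_i$.

**Assumption 3.1.** For every $i$, $\|x_i\|_2^2\le L$ and $\Sigma_i:=\mathbb E[x_ix_i^\top]\succeq\lambda'I_d$, where $\lambda'>0$.

These are the feature conditions of Kim and Perchet. We put $\kappa=L/\lambda'$, so that $\kappa\ge d$, and rescale to $L=1$. Our policies need no bound on $\|\theta\|$.

We measure rewards in units of a known lower bound on $\mathrm{OPT}$. Thus $\mathrm{OPT}\ge1$ and $\sigma$ is a relative noise level. When $\sigma=0$, our policies do not use this lower bound. For given $n,d,\kappa$, the optimal ratio is

$$
R_\sigma(w)=\inf_{\text{feature and noise laws}}\ \sup_{\text{policies}}\ \inf_{\theta}\ \frac{\mathbb E X_\tau}{\mathrm{OPT}},
$$

where $\theta$ ranges over parameters with nonnegative rewards and $\mathrm{OPT}\ge1$.

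**Notation.** For $n\ge3$, let

$$
m_1=\min\{\sqrt d,\ln\kappa\},\quad m_2=\min\{\sqrt d,\ln n\},\quad T_j=\kappa\ln m_j,\quad \nu=\sigma^2\min\{d,\ln n\}.
$$

The letter $C$ denotes absolute constants. Limits are taken along sequences of parameters that satisfy the following condition.

**Assumption 3.2.** We have $d\to\infty$, $\kappa\ge2d$, $n\ge\kappa^2$ and $w\le n/3$.

Under this condition $\kappa=o(T_1)$ and $T_1\le T_2\le\kappa\ln\kappa=o(n)$. The horizon may be arbitrarily large relative to $d$ and $\kappa$.

## 4 The Window Needed for Ratio 1/2

### 4.1 Strategy

Our policy divides the horizon into groups of stages. It assigns scores to a group before the first item of that group expires, and then selects according to the scores.

**Estimation.** Suppose that a group $G$ is to be scored from a set $I$ of $t$ observations. Put

$$
m=\min\{\sqrt d,\ln(3|G|)\},\qquad u=t/\kappa-\ln m-3,
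$$

and assume $u\ge1$. Set $\beta=1/m$, $\rho=(u(1+\nu))^{-1/2}$ and $p=\lceil\kappa\rceil$. Choose a uniformly random *pilot set* $P\subset I$ of size $p$, and compute

$$
\tilde\theta=\frac1p\sum_{i\in P}\Sigma_i^{-1}x_iy_i,\qquad
V=\beta I_d+\sum_{i\in I\setminus P}x_ix_i^\top,\qquad
\hat\theta=V^{-1}\Big(\beta\tilde\theta+\sum_{i\in I\setminus P}x_iy_i\Big).
$$

This is ridge regression centered at a crude unbiased estimate.

**Scores with Abstention.** For $z\in\mathbb R^d$, let $r(z)=\beta V^{-1}z$ and $g_i(z)=r(z)^\top\Sigma_i^{-1}x_i/p$. A stage $j\in G$ is *trusted* if it is not a pilot observation and

$$
x_j^\top V^{-1}x_j\le\rho,\qquad \sum_{i\in P}g_i(x_j)^2\le\beta\rho. \tag{1}
$$

Its score is $\hat X_j=(x_j^\top\hat\theta)^+$ if it is trusted, and $\hat X_j=0$ otherwise.

**Algorithm 1 (Score-then-Decide).** The input is a partition of $[n]$ into consecutive intervals $G_1,\dots,G_k$, and times $t_j$ with
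$$
\min G_j-1\le t_j\le\min\{\min G_j+w-1,\ \max G_j\}.
$$
For $j=1,\dots,k$, unless an item has already been accepted:

1. At time $t_j$, fit the scores for $G_j$ from all observations so far.
2. List the *candidates*. The first is the highest-scoring stage of $G_j$ that has already arrived, if there is one. The remaining stages of $G_j$ follow in order. Given the history at $t_j$, the candidates' scores are independent and have known laws.
3. On seeing candidate $i$, draw fresh copies of the other candidates' scores. Call $i$ *active* if it is the first maximizer in the resulting list. Let $q_i$ be the probability of this event given the history at $t_j$, so that $\sum_iq_i=1$.
4. Accept an active candidate $i$ with probability $1/(k+2-j-\sum_{i'<i}q_{i'})$.

### 4.2 Theoretical Analysis

The first guarantee holds in every dimension and does not need Assumption 3.2 (see Appendix A.1 for the proof).

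**Theorem 4.1.** Let $u\ge1$ and $T_2+\kappa(u+4)\le w\le n$. Then Algorithm 1 with $k=1$ and $t_1=w$ satisfies
$$
\frac{\mathbb EX_\tau}{\mathrm{OPT}}\ \ge\ \frac12-C\Big(\frac{1+\nu}{u}\Big)^{1/4}.
$$

Hence a single access to a window of size $T_2+\omega(\kappa(1+\nu))$ gives the ratio $1/2$. In the same units, the guarantee of Kim and Perchet calls for a window of $\omega(\kappa(\sigma^2d+S)\log n)$, where $S\ge\|\theta\|^2\ge1$. Theorem 4.1 replaces $S\log n$ by a term that is at most $\ln\ln n$, and replaces $d\log n$ by $\min\{d,\ln n\}$.

Our main lower bound shows that neither term can be reduced further (see Appendix A.2 for the proof).

**Theorem 4.2.** Under Assumption 3.2, $\limsup R_\sigma(w)\le1/2$. If in addition
$$
w\le T_2-6\kappa\ln\ln m_2\qquad\text{or}\qquad w=o(\kappa\nu),
$$
then $\limsup R_\sigma(w)\le1/3$.

For $\sigma=0$, the optimal ratio therefore rises from at most $1/3$ to $1/2$ within a range of window sizes of relative width $O(\ln\ln m_2/\ln m_2)$.

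## 5 Shorter Windows and Offline Samples

### 5.1 The Staircase of Optimal Ratios

When the noise is small, Algorithm 1 with several groups is optimal below the threshold as well (see Appendix A.3 for the proof).

**Theorem 5.1.** Let Assumption 3.2 hold. Suppose that $T_1/w\to c_1$ and $T_2/w\to c_2$, where $c_1,c_2\in[0,\infty]$ are not positive integers. Put
$$
k^*=\min\{\lfloor c_2\rfloor+1,\ \lfloor c_1\rfloor+2\}.
$$
Then $\limsup R_\sigma(w)\le1/(k^*+1)$ at every noise level, with the convention $1/\infty=0$. If moreover $\nu=O(1)$ and $\sigma^2\ln\kappa\to0$, and in particular if $\sigma=0$, then
$$
\lim R_\sigma(w)=\frac1{k^*+1}.
$$

For example, take $\sigma=0$ and $\kappa=2d$, so that $T_1=\kappa\ln\ln\kappa$ for large $d$. For fixed $c,\delta>0$ and an integer $j\ge1$, the limits are as follows.

| Window size | $n=\kappa^2$ | $n\ge e^{\sqrt d}$ |
|---|---|---|
| $w=o(T_1)$ | $0$ | $0$ |
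| $w\sim cT_1$ with $\frac1{j+1}<c<\frac1j$ | $\frac1{j+2}$ | $\frac1{j+3}$ |
| $(1+\delta)T_1\le w\le(\frac12-\delta)\kappa\ln d$ | $\frac12$ | $\frac13$ |
| $w\ge(\frac12+\delta)\kappa\ln d$ | $\frac12$ | $\frac12$ |

The first row includes $w=1$. Without a window, no constant ratio is possible against the full prophet. This holds even with exact observations and a condition number within a factor of two of the smallest possible.

### 5.2 Offline Samples without Window Access

Kim and Perchet (2026, Remark 5.5) also obtain $1/2$ with $w=1$ from offline data. The gambler is given an arbitrary set $\mathcal S\subseteq[n]$ of size $\ell$, and one independent labeled sample from each stage in $\mathcal S$. Let $R^{\rm off}_\sigma(\ell)$ be the optimal ratio, where the outer infimum also ranges over $\mathcal S$ (see Appendix A.4 for the proof).

**Theorem 5.2.** Let Assumption 3.2 hold with $\ell\le n/3$ and $\nu=O(1)$. For every fixed $\delta>0$,
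$$
\lim R^{\rm off}_\sigma(\ell)=
\begin{cases}
0&\text{if }\ell\le(1-\delta)T_1,\\
1/3&\text{if }(1+\delta)T_1\le\ell\le(1-\delta)T_2,\\
1/2&\text{if }\ell\ge(1+\delta)T_2.
\end{cases}
$$

## 6 Conclusion

For small noise, the window size and the offline sample size needed for the ratio $1/2$ share the sharp threshold $\kappa\ln\min\{\sqrt d,\ln n\}$, and the optimal ratio below it is an explicit step function. For large noise we have found the order of the required window. The exact ratios at the jump points, in bounded dimension, and below the threshold for large noise are not determined here.

## A Appendix

### A.1 Proof of Theorem 4.1

We regard all observations and scores as defined whether or not the policy has stopped. Nonnegative scores on a group $G$ are *$\varepsilon$-accurate* if

$$
\mathbb E\max_{i\in G}(\hat X_i-X_i)^+\le\varepsilon\,\mathrm{OPT}
\quad\text{and}\quad
\mathbb E\Big(\max_{i\in G}X_i-\max_{i\in G}\hat X_i\Big)^+\le\varepsilon\,\mathrm{OPT}.
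$$

**Lemma A.1.** If the scores on every group are $\varepsilon$-accurate, then Algorithm 1 has ratio at least $1/(k+1)-2k\varepsilon$.

*Proof.* Condition on the history at $t_j$, on the event $\mathcal E_j$ that nothing was accepted in an earlier group. Put $s=k+2-j\ge2$ and $Q_i=\sum_{i'<i}q_{i'}\le1$. The activity events are independent, so candidate $i$ is reached with probability
$$
\prod_{i'<i}\Big(1-\frac{q_{i'}}{s-Q_{i'}}\Big)=\frac{s-Q_i}{s}.
$$
Reaching $i$ is independent of its score and activity. The expected score collected in this group is therefore
$$
\frac1s\sum_i\mathbb E[\hat X_i\mathbf 1\{i\text{ active}\}]=\frac1s\,\mathbb E\max_{i\in G_j}\hat X_i,
$$
with both expectations conditional on the history.

The group is passed with probability $(s-1)/s$. By induction, $\mathbb P(\mathcal E_j)=s/(k+1)$. Moreover, $\mathcal E_j$ is independent of the rewards in $G_j$. So the unconditional score collected in the group is
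$$
\frac1s\,\mathbb E\Big[\mathbf 1_{\mathcal E_j}\max_{G_j}\hat X_i\Big]\ge\frac{\mathbb E\max_{G_j}X_i}{k+1}-\varepsilon\,\mathrm{OPT}.
$$
Sum over $j$ and use $\sum_j\mathbb E\max_{G_j}X_i\ge\mathrm{OPT}$. Replacing the collected score by the true reward costs at most $k\varepsilon\,\mathrm{OPT}$. ∎

**Lemma A.2.** Let $x_1,\dots,x_t$ be independent and satisfy Assumption 3.1, and let $V_t=m^{-1}I_d+\sum_{i\le t}x_ix_i^\top$. If $u>0$ and $t\ge\kappa(\ln m+u)$, then $\mathbb EV_t^{-1}\preceq(2/u)I_d$.

*Proof.* By the Sherman–Morrison formula,
$$
z^\top V_t^{-1}z=\min_{s\in\mathbb R}\big\{s^2+(z-sx_t)^\top V_{t-1}^{-1}(z-sx_t)\big\}.
$$
Suppose that $\mathbb EV_{t-1}^{-1}\preceq\psi I_d$, and take $s=\frac{\psi}{1+\psi}x_t^\top z$. Independence and $\|x_t\|\le1$ give
$$
\mathbb E\,z^\top V_t^{-1}z\le\psi\|z\|^2-\frac{\psi^2}{1+\psi}\,\mathbb E(x_t^\top z)^2.
$$
Hence $\mathbb EV_t^{-1}\preceq\psi_tI_d$, where $\psi_0=m$ and
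$$
\psi_t=\psi_{t-1}-\frac{\psi_{t-1}^2}{\kappa(1+\psi_{t-1})}>0.
$$
The function $\Phi(\psi)=1/\psi-\ln\psi$ is convex, with derivative $-(1+\psi)/\psi^2$. Thus $\Phi(\psi_t)\ge\Phi(\psi_{t-1})+1/\kappa$. It follows that $2/\psi_t\ge\Phi(\psi_t)\ge t/\kappa-\ln m\ge u$. ∎

**Lemma A.3.** Let $I$ consist either of past stages or of offline samples from distinct stages. Then the scores of Section 4.1 are $C((1+\nu)/u)^{1/4}$-accurate.

*Proof.* We use the following fact twice. Suppose that each event $E_i$ depends only on $X_i$ and its own independent randomness, and that none of the events occurs with probability at least $q$. Restricting $\max_iX_i$ to the outcomes where exactly one event occurs gives
$$
\sum_i\mathbb E[X_i\mathbf 1_{E_i}]\le\mathrm{OPT}/q. \tag{2}
$$

Also, given $P$, $V$ and a vector $z$ independent of the pilot observations,
$$
\mathbb E\sum_{i\in P}g_i(z)^2=\frac1{p^2}\sum_{i\in P}r(z)^\top\Sigma_i^{-1}r(z)\le\|r(z)\|^2\le\beta\,z^\top V^{-1}z. \tag{3}
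$$

**Step 1: the cost of abstention.** A stage $j\in G$ is a pilot observation with probability at most $p/t\le2/u$. If it is not, delete its own term from $V$ if present. This only increases $V^{-1}$, and leaves at least $t-p-1\ge\kappa(\ln m+u)$ features independent of $x_j$. Lemma A.2 gives $\mathbb E[x_j^\top V^{-1}x_j\mid x_j,P]\le2/u$. By (3) and Markov's inequality,
$$
\mathbb P(j\text{ untrusted}\mid x_j)\le\pi:=6/(u\rho).
$$

Break ties among the $X_j$, $j\in G$, with independent uniform labels, and let $j^*$ be the maximizer. We claim that
$$
\mathbb E[X_{j^*}\mathbf 1\{j^*\text{ untrusted}\}]\le2\sqrt\pi\,\mathrm{OPT}. \tag{4}
$$
We may assume $\pi<1$. In the tie-broken order, choose a threshold that the maximum falls below with probability exactly $\sqrt\pi$. These lowest outcomes contribute at most $\sqrt\pi\,\mathrm{OPT}$. Let $E_j$ be the event that stage $j$ exceeds the threshold. The other outcomes contribute at most $\pi\sum_j\mathbb E[X_j\mathbf 1_{E_j}]$, which is at most $\sqrt\pi\,\mathrm{OPT}$ by (2). This proves (4).

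**Step 2: the error on trusted stages.** Fix $P$, and put $N=|G|$ and $H=2\,\mathrm{OPT}$. Define
$$
\zeta=\frac1p\sum_{i\in P}\Big(\Sigma_i^{-1}x_iX_i\mathbf 1_{X_i\le H}-\mathbb E\big[\Sigma_i^{-1}x_iX_i\mathbf 1_{X_i\le H}\big]\Big),
$$
and define $\zeta'$ in the same way with $X_i>H$. Since $\mathbb E[\Sigma_i^{-1}x_iX_i]=\theta$,
$$
z^\top(\hat\theta-\theta)=r(z)^\top\zeta+r(z)^\top\zeta'
+\Big[\sum_{i\in P}g_i(z)\eta_i+\sum_{i\in I\setminus P}z^\top V^{-1}x_i\,\eta_i\Big].
$$
For each of these three terms, we bound the expected maximum of its absolute value over trusted features $z=x_j$. An empty maximum is zero.

*The noise term.* Condition on all features. The vector of coefficients of the $\eta_i$ is linear in $z$, so it lies in a fixed subspace of dimension at most $d$. For trusted $z$, its squared norm is at most $\beta\rho+\rho\le2\rho$. Applying Cauchy–Schwarz in this subspace, or the sub-Gaussian maximal inequality, gives the bound
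$$
\sigma\sqrt{2\rho}\,\min\{\sqrt d,\sqrt{2\ln(2N)}\}\le3\sqrt{\rho\nu}\,\mathrm{OPT}.
$$

*The term in $\zeta'$.* By Markov's inequality, all pilot rewards are at most $H$ with probability at least $1/2$. Then (2) gives
$$
\mathbb E\|\zeta'\|\le\frac{2\kappa}{p}\sum_{i\in P}\mathbb E[X_i\mathbf 1_{X_i>H}]\le4\,\mathrm{OPT}.
$$
Trusted features satisfy $\|r(z)\|\le\sqrt\rho$, so the bound is $4\sqrt\rho\,\mathrm{OPT}$.

*The term in $\zeta$, when $m=\sqrt d$.* Trusted features satisfy $|r(z)^\top\zeta|\le\beta\sqrt\rho\,(\zeta^\top V^{-1}\zeta)^{1/2}$. The vector $\zeta$ is independent of $V$, and
$$
\mathbb E\|\zeta\|^2\le\frac{H^2}{p^2}\sum_{i\in P}\operatorname{tr}\Sigma_i^{-1}\le dH^2.
$$
By Lemma A.2, the bound is $\beta H\sqrt{2\rho d/u}\le2H\sqrt\rho$.

*The term in $\zeta$, when $m=\ln(3N)$.* Take a non-pilot stage $j$, and condition on $(V,x_j)$ satisfying the first inequality in (1). The variables $W_i=g_i(x_j)X_i\mathbf 1_{X_i\le H}$, $i\in P$, are independent, and $r(x_j)^\top\zeta=\sum_i(W_i-\mathbb EW_i)$. By (3), $\sum_i\mathbb EW_i^2\le v:=H^2\beta\rho$. If $j$ is trusted, then also $\sum_iW_i^2\le v$.

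The inequality $e^{s-s^2/2}\le1+s+s^2/2$ holds for all real $s$. For every real $\lambda$ it gives
$$
\mathbb E\exp\Big(\lambda\,r(x_j)^\top\zeta-\frac{\lambda^2}2\sum_iW_i^2\Big)\le e^{\lambda^2v/2}.
$$
Therefore $\mathbb E[e^{\lambda r(x_j)^\top\zeta}\mathbf 1\{j\text{ trusted}\}]\le e^{\lambda^2v}$, also unconditionally. Sum over $j$ and both signs, and apply Jensen's inequality. The bound is
$$
\min_{\lambda>0}\Big\{\frac{\ln(3N)}\lambda+\lambda v\Big\}=2\sqrt{v\ln(3N)}=2H\sqrt\rho.
$$

**Step 3: conclusion.** Let $\Delta=\max_{j\text{ trusted}}|x_j^\top(\hat\theta-\theta)|$. Step 2 gives $\mathbb E\Delta\le(8+3\sqrt\nu)\sqrt\rho\,\mathrm{OPT}$. Because rewards are nonnegative, $\hat X_j-X_j\le\Delta$ for every $j$, and
$$
\max_GX_j-\max_G\hat X_j\le\Delta+X_{j^*}\mathbf 1\{j^*\text{ untrusted}\}.
$$
The lemma follows from (4) and the identity $\rho(1+\nu)=1/(u\rho)=\sqrt{(1+\nu)/u}$. ∎

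To prove Theorem 4.1, take $G=[n]$. Then $m\le2m_2$, so $w/\kappa-\ln m-3\ge u$. Apply Lemmas A.3 and A.1 with $k=1$. ∎

### A.2 Proof of Theorem 4.2

Fix an integer $K\ge2$. A *gadget* of dimension $D$ consists of a finite set of *tests* in the unit ball of $\mathbb R^D$, and two priors on parameters $\theta\in[0,1]^D$. The value of a test $z$ is $z^\top\theta$. We require:

- Under the *null* prior, every test has value in $[0,1]$.
- Under the *planted* prior, exactly one test, called the *needle*, has value $K$. All the others have value in $[0,1]$.

A *probe* selects at most one coordinate, each with probability $1/\kappa$. It reveals the index and the possibly noisy value of that coordinate. A sequence of gadgets *hides for $t$ probes* if the laws of $\lfloor t\rfloor$ independent probes under the two priors are at total variation distance $o(1)$.

In the next three lemmas, $m\to\infty$ is an integer, $h=\lfloor m/(8K)\rfloor$ and $a=1/(2\sqrt K)$.

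**Lemma A.4.** For large $m$ there are two lists $\mathcal A_0,\mathcal A_1$, each of at most $e^m$ subsets of $[m]$ of size $h$, with the following properties.

1. Any two different entries of the combined list share at most $h/K$ points.
2. Let $Q_s$ be the law of $a\mathbf 1_A+\mathcal N(0,I_m)$ for $A$ uniform on $\mathcal A_s$. Then $\mathrm{TV}(Q_0,Q_1)\to0$.

*Proof.* Fill each list with $N=\lceil e^{h/(3K)}\rceil$ independent uniform $h$-subsets. For $l=\lceil h/K\rceil$,
$$
\mathbb P(|A\cap A'|\ge l)\le\binom hl\Big(\frac hm\Big)^l\le(e/8)^l\le e^{-h/K}.
$$
So the first property fails with probability at most $2N^2e^{-h/K}\to0$.

Let $\varphi=\mathcal N(0,I_m)$, and let $F_A$ be the density of $\mathcal N(a\mathbf 1_A,I_m)$ relative to $\varphi$. Then $\int F_A^2\,d\varphi=e^{a^2h}=e^{h/(4K)}$. The densities of $Q_0$ and $Q_1$ are independent averages of $N$ i.i.d. copies of $F_A$. Hence
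$$
\mathbb E\big[4\,\mathrm{TV}(Q_0,Q_1)^2\big]\le\mathbb E\int\Big(\frac{dQ_0}{d\varphi}-\frac{dQ_1}{d\varphi}\Big)^2d\varphi\le\frac{2e^{h/(4K)}}N\to0.
$$
By Markov's inequality, some realization has both properties. ∎

The next construction adds to $\theta$ a mask that no test can see. One unobserved coordinate in each block then acts as Gaussian noise, even though all observations are exact.

**Lemma A.5.** If $\kappa\ge m^2$, there is a gadget of dimension at most $m^2$, with at most $e^m$ tests, that hides for $\kappa(\ln m-5\ln\ln m)$ probes at every noise level.

*Proof.* Adding noise cannot increase total variation, so we consider exact probes.

**Construction.** Take $m$ blocks of $b=2\lfloor m/\ln^3m\rfloor$ coordinates. For $c\in[m]$, let $v_c$ be supported on block $c$, with half of its entries there equal to $b^{-1/2}$ and half equal to $-b^{-1/2}$. Put $s=1/\ln m$ and $\gamma=as/\sqrt{b-1}$. Let $\xi$ be a standard Gaussian vector in the orthogonal complement of $v_1,\dots,v_m$. Set
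$$
\theta=\tfrac12\mathbf 1+s\xi+\gamma\sum_{c\in A}v_c,\qquad
z_B=\frac K{\gamma h}\sum_{c\in B}v_c\quad(B\in\mathcal A_1).
$$
Here $A$ is independent of $\xi$. It is uniform on $\mathcal A_0$ under the null prior and on $\mathcal A_1$ under the planted prior.

The $v_c$ are orthonormal, and they are orthogonal to $\mathbf 1$ and $\xi$. So $z_B^\top\theta=K|A\cap B|/h$, and Lemma A.4 gives the required test values. Also $\|z_B\|=K/(\gamma\sqrt h)=O((\ln m)^{-1/2})$, which is at most $1$ for large $m$.

By a Gaussian tail bound, $\theta\notin[0,1]^{mb}$ with probability at most $2m^2e^{-(\ln m)^2/32}=o(1)$. We condition both priors on the cube. This changes each by $o(1)$ in total variation, so it suffices to prove hiding for the unconditioned priors.

**Every block keeps an unobserved coordinate.** After $t\le\kappa(\ln m-5\ln\ln m)$ probes, a given coordinate is unobserved with probability
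$$
q=(1-1/\kappa)^t\ge e^{-t/\kappa-t/\kappa^2}\ge(1-o(1))\frac{\ln^5m}m.
$$
Multinomial counts are negatively associated (Dubhashi and Ranjan, 1998). Hence a given block is fully observed with probability at most $(1-q)^b\le e^{-\ln^2m}$. With probability $1-o(1)$, no block is fully observed.

**Reduction to Lemma A.4.** The probed indices are independent of $\theta$. Fix indices for which no block is fully observed, and reveal all of each block except one unobserved coordinate. Let $v'$ be the restriction of $v_c$ to the revealed part of block $c$, so that $\|v'\|^2=1-1/b$.

Given $A$, the revealed blocks are independent Gaussian vectors. Block $c$ has mean $\frac12\mathbf 1+\gamma\mathbf 1_{c\in A}v'$ and covariance $\Gamma=s^2(I-v'v'^\top)$. We have
$$
\gamma^2\,v'^\top\Gamma^{-1}v'=\gamma^2(b-1)/s^2=a^2.
$$
After centering, whitening and rotating each block, the revealed data are therefore $a\mathbf 1_A+\mathcal N(0,I_m)$ together with independent standard Gaussians. Lemma A.4 completes the proof. ∎

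**Lemma A.6.** Let the noise be $\mathcal N(0,\sigma^2)$, and let $\kappa\ge m$. There is a gadget of dimension $m$, with at most $e^m$ tests, that hides for $t$ probes whenever
$$
\tfrac14\kappa\ln m\le t\le\kappa\sigma^2m/(800K^4).
$$

*Proof.* Draw $A$ as before. Take $\theta=Kh^{-1/2}\mathbf 1_A$, and take the tests $z_B=h^{-1/2}\mathbf 1_B$ for $B\in\mathcal A_1$. For large $m$ this is a gadget.

Put $t'=\lceil20t/\kappa\rceil$. By the Chernoff bound, a given coordinate is probed more than $t'$ times with probability at most $2^{-t'}\le m^{-3}$. Up to an event of probability $o(1)$, the probes can thus be simulated from exactly $t'$ observations of each coordinate.

The standardized sample means are sufficient for those observations. They have law $a'\mathbf 1_A+\mathcal N(0,I_m)$, where $a'^2=K^2t'/(h\sigma^2)$. For large $m$ we have $t'\le21t/\kappa$ and $h\ge m/(9K)$, so $a'\le a$. The sample means can therefore be obtained from the experiment of Lemma A.4 by scaling and adding noise. ∎

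We now arrange gadgets into a ladder.

**Lemma A.7.** Let Assumption 3.2 hold. Fix integers $k\ge1$ and $M\ge2$, and put $K=M^{k+1}$ and $f_j=j(w+\lceil\kappa\rceil)$. Suppose that $f_k\le3n/4$, and that there are $k$ gadgets of total dimension at most $d$ such that:

- gadgets $1,\dots,k-1$ have at most $\sqrt\kappa$ tests each, and gadget $k$ has at most $\sqrt n$ tests;
- for $j\ge2$, gadget $j$ hides for $f_{j-1}$ probes.

Then
$$
\limsup R_\sigma(w)\le\frac{1+k/M}{(k+1)(1-1/M)}.
$$

*Proof.* Place the gadgets on disjoint sets of coordinates, and set the unused coordinates of $\theta$ to zero.

**Features.** At every stage, each standard basis vector appears with probability $1/\kappa$. This uses total probability $d/\kappa\le1/2$ and ensures $\Sigma_i\succeq I_d/\kappa$. Some stages also have a scheduled vector, as follows. All remaining probability goes to the zero vector.

- *Rung $j$*, for $j\in[k]$, starts at stage $f_{j-1}+1$. For each test $z$ of gadget $j$, it has $M$ stages at which $M^jz/K$ appears with probability $1/2$.
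- After rung $k$ come $w$ stages with no scheduled vector.
- The *final pass* has one stage for each test $z$ of gadget $k$. At that stage $z$ appears with probability $1/M$.

The schedule uses at most $f_k+(M+1)\sqrt n\le n$ stages. For $j<k$, rung $j$ has at most $M\sqrt\kappa\le\kappa$ stages, so all of its items expire by time $f_j$.

**Priors.** Under hypothesis $J\in[k]$, the gadgets are independent, gadgets $1,\dots,J$ are planted, and the others are null. All rewards are nonnegative. The only rewards above $1$ are those of the needles in rungs $j\le J$, worth $M^j$, and, when $J=k$, that of the needle in the final pass, worth $M^{k+1}$.

The needle of rung $J$ appears with probability $1-2^{-M}\ge1-1/M$. For every parameter drawn under hypothesis $J$, it follows that
$$
\mathrm{OPT}\ge
\begin{cases}
(1-1/M)M^J&\text{if }J<k,\\
M^k+(1-1/M)^2M^k\ge2(1-1/M)M^k&\text{if }J=k.
\end{cases}
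$$
In particular $\mathrm{OPT}\ge1$.

**Analysis.** Suppose that a policy has ratio at least $R\ge0$ for all these parameters. Let $\alpha_j$ be the probability, under hypothesis $k$, that it accepts a stage of rung $j$.

Let $J<k$. Up to time $f_J$, the gadgets $j>J$ affect the observations only through probes. Given the probes of one such gadget, the rest of the observations is independent of its parameter. Switch these gadgets from null to planted one at a time. Since $f_J\le f_{j-1}$, the first $f_J$ observations under hypotheses $J$ and $k$ are at total variation distance $o(1)$.

Under hypothesis $J$, the policy therefore accepts a stage of rung $J$ with probability at most $\alpha_J+o(1)$. Every other choice is worth at most $M^{J-1}$. Thus
$$
(1-1/M)R\le\alpha_J+1/M+o(1). \tag{5}
$$

Now take hypothesis $k$. Every rung has expired when the final pass starts, so the policy reaches it with probability at most $1-\sum_{j\le k}\alpha_j$. Given $\theta$ and the past, the needle appears in the final pass with probability $1/M$. The expected reward is therefore at most
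$$
M^{k-1}+\alpha_kM^k+\Big(1-\sum_{j\le k}\alpha_j\Big)M^k.
$$
This gives
$$
2(1-1/M)R\le1-\sum_{j<k}\alpha_j+1/M. \tag{6}
$$
Add (5) over all $J<k$ to (6). The $o(1)$ terms do not depend on the policy, so the lemma follows. ∎

We call the following the *standard choice* of gadgets. Use Lemma A.5 with $m=\lfloor m_1/(2k)\rfloor$ for gadgets $j<k$, and with $m=\lfloor m_2/(2k)\rfloor$ for gadget $k$. Their total dimension is at most $d/(4k)$, and they satisfy the bounds on the number of tests in Lemma A.7.

We can now prove Theorem 4.2. For $k\le2$, the condition $f_k\le3n/4$ follows from $w\le n/3$. In each case below we apply Lemma A.7 and then let $M\to\infty$.

The standard choice with $k=1$ needs no hiding, and gives the bound $1/2$.

Suppose that $w\le T_2-6\kappa\ln\ln m_2$. For $m=\lfloor m_2/4\rfloor$ we eventually have $f_1\le\kappa(\ln m-5\ln\ln m)$. The standard choice with $k=2$ gives the bound $1/3$.

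Finally, suppose that $w=o(\kappa\nu)$. By the previous case and passing to a subsequence, we may assume $w>T_2/2$. Take $k=2$ and Gaussian noise. Replace the second gadget by that of Lemma A.6 with $m=\lfloor\min\{d,\ln n\}/4\rfloor$. The bounds on dimension and on the number of tests still hold. Since $m\le m_2^2$,
$$
\tfrac14\kappa\ln m\le T_2/2\le f_1\le2w=o(\kappa\sigma^2m).
$$
So this gadget hides for $f_1$ probes, and we again obtain $1/3$. ∎

### A.3 Proof of Theorem 5.1

**Impossibility.** Take any finite $k\le k^*$ and the standard choice of gadgets. Recall that $\kappa=o(T_1)$ and that $c_1,c_2$ are not positive integers.

If $k\ge2$, then $f_{k-1}/T_2\to(k-1)/c_2<1$. If $k\ge3$, then also $f_{k-2}/T_1\to(k-2)/c_1<1$. By Lemma A.5, the last gadget hides for $(1-o(1))T_2$ probes and the others hide for $(1-o(1))T_1$ probes. So all the hiding requirements hold.

The condition $f_k\le3n/4$ holds as before when $k\le2$. When $k\ge3$, we have $f_k=O(T_2)=o(n)$. Lemma A.7 with $M\to\infty$ gives $\limsup R_\sigma(w)\le1/(k+1)$. Take $k=k^*$, or let $k\to\infty$ if $k^*=\infty$.

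**Guarantee.** We may assume $c_1<\infty$. Put $q=\lfloor c_1\rfloor+1$. For $j<q$, use the group $G_j=((j-1)w,jw]$ with $t_j=jw$, and give its stages the scores $\hat X_i=y_i^+$. Such groups exist only if $w=O(T_1)$. Their expected maximal error is at most $\sigma\sqrt{2\ln(2w)}=o(1)$, so these scores are $o(1)$-accurate.

The remaining groups use the scores of Section 4.1.

**Case 1: $q>c_2$.** Here $k^*=q$. Use $G_q=((q-1)w,n]$ and $t_q=qw$. We have $T_2/t_q\to c_2/q<1$ and $m\le2m_2$. Hence $u\to\infty$.

**Case 2: $q<c_2$.** Here $k^*=q+1$. Put $t^*=\lceil2T_2\rceil$, so that eventually $qw<t^*<n$. Use
$$
G_q=((q-1)w,t^*],\quad t_q=qw,\qquad G_{q+1}=(t^*,n],\quad t_{q+1}=t^*.
$$
For $G_q$ we eventually have $3|G_q|\le\kappa^2$, so $m\le2m_1$, while $T_1/t_q\to c_1/q<1$. For $G_{q+1}$ we have $m\le2m_2$ and $t_{q+1}\ge2T_2$. Hence $u\to\infty$ for both groups.

Since $\nu=O(1)$, Lemma A.3 shows that all scores are $o(1)$-accurate in both cases. Lemma A.1 gives the ratio $1/(k^*+1)-o(1)$. ∎

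### A.4 Proof of Theorem 5.2

**Impossibility.** Use the construction of Lemma A.7 with $w=1$ and the standard choice of gadgets. Its schedule occupies only the first $o(n)$ stages. Let $\mathcal S$ be the last $\ell$ stages, so that the offline samples are $\ell$ additional probes. The proof of Lemma A.7 then applies as soon as each gadget $j\ge2$ hides for $\ell+f_{j-1}=\ell+O(\kappa)$ probes.

This holds for every fixed $k$ if $\ell\le(1-\delta)T_1$. It holds for $k=2$ if $\ell\le(1-\delta)T_2$. It is vacuous for $k=1$. Letting $M\to\infty$, and then $k\to\infty$ in the first case, gives the upper bounds $0$, $1/3$ and $1/2$.

**Guarantee.** If $\ell\ge(1+\delta)T_2$, score the single group $[n]$ at time $0$ from the offline samples. If $\ell\ge(1+\delta)T_1$, put $t^*=\lceil2T_2\rceil$ and use two groups. Score $[t^*]$ at time $0$ from the offline samples, and score $(t^*,n]$ at time $t^*$ from the first $t^*$ online observations.

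As in Appendix A.3, $u\to\infty$ for every group. Lemmas A.3 and A.1 give the ratios $1/2-o(1)$ and $1/3-o(1)$ respectively. Neither policy returns to a past item. ∎
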